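# Four growth rates for background knowledge in incremental learning of logic programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Krishna Rao's framework for incremental learning, learned predicates become background knowledge. Polynomial-time learning is guaranteed while this knowledge is regular, which requires its dependent sets to be of polynomial size. We ask how fast dependent sets can grow as functions are added, and whether each new function can be checked on its own.

We answer both questions for append together with any finite set of list functions that preserve the order of elements and choose positions by Presburger formulas. Exactly four growth rates occur: $n^{\Theta(1)}$, $n^{\Theta(\log n)}$, $2^{n^{1/2+o(1)}}$ and $2^{\Theta(n)}$. The rate is computable, and it equals the worst rate obtained from append and a single one of the functions. Hence regularity is decidable in this class and is preserved under union.

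## 1. Introduction

Krishna Rao [6] proposed learning logic programs in stages, with the functions learned so far serving as background knowledge for the next stage. His learner searches the *dependent set* of an example, which consists of the terms that the known functions can extract from it. The search takes polynomial time if the background knowledge is *regular*. To pass to the next stage, one must therefore know that regularity survives the addition of a function.

This is a delicate matter. Consider append and the function that interleaves two lists.

```
app([ ], Ys)    → Ys             mix([ ], Ys)    → Ys
app([X|Xs], Ys) → [X|app(Xs,Ys)] mix([X|Xs], Ys) → [X|mix(Ys,Xs)]
```

The definitions differ only in the order of two arguments. Each function has linearly many ways of producing a given list. Yet dependent sets have at most quadratic size for `app`, and we show that they reach size $n^{(1+o(1))\log_2 n}$ once `mix` is added.

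We study all such functions at once. A *selector* extracts a subsequence from a list, or shuffles several lists together, at positions given by linear arithmetic. Appending, taking, dropping, halving, striding, interleaving, and inserting or deleting at an index are all selectors. Our results are as follows.

1. Every selector has a computable *type* in $\{0,1,2,3\}$.
2. For background knowledge made of append and selectors, the largest dependent set of a term of size $n$ has size $n^{\Theta(1)}$, $n^{\Theta(\log n)}$, $2^{n^{1/2+o(1)}}$ or $2^{\Theta(n)}$, according as the largest type is 0, 1, 2 or 3. Reversal and arithmetic on numerals may be added without effect.
3. Consequently, a selector that is regular together with append is regular together with any finite number of other such selectors. One test per function suffices for every stage of learning.

### 1.1. Related works

The framework of [6] extends the hereditary programs of Miyano et al. [8] and the work of Yamamoto [10]. In [6], regularity is verified by hand for a few functions and is observed to fail for merge. Describing a shuffle or deletion by a binary word is the method of *trajectories* [7, 5], which we borrow. To our knowledge, the growth obtained by iterating such operations has not been classified before.

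Section 2 fixes notation, and Section 3 defines selectors and their types. Section 4 contains the counting arguments, and Section 5 the main theorems. Section 6 compares them with earlier work and shows the need for two of the hypotheses. Section 7 concludes.

## 2. Preliminaries

The constructors include $[\,]$, $[\cdot|\cdot]$, $0$ and $\mathtt s$. Terms are ground constructor terms, and $|t|$ is the number of symbols of $t$. A *numeral* is a term $\mathtt s^j(0)$. Elements of lists are arbitrary terms.

A background knowledge $\mathscr B$ is a finite set $\Delta_1\uplus\Delta_2$ of partial functions on terms, namely those that programs may call. Functions in $\Delta_1$ are *increasing*: the value is at least as large as every argument. Functions in $\Delta_2$ are *decreasing*: the value is no larger than some argument. Functions on lists or numerals are undefined on arguments of the wrong sort.

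**Definition 1** ([6]). The *dependent set* $D(t)$ is the least set that contains $t$, is closed under subterms, and satisfies the following whenever $f(s_1,\dots,s_j)=s$.

(i) If $f\in\Delta_1$ and $s\in D(t)$, then $s_1,\dots,s_j\in D(t)$.

(ii) If $f\in\Delta_2$ and $s_1,\dots,s_j\in D(t)$, then $s\in D(t)$.

No term of $D(t)$ is larger than $t$ [6, Lemma 2]. We put
$$d_{\mathscr B}(n)=\max\{|D(t)|:\ |t|\le n\}.$$
A function is *polynomial-time solvable* if all its preimages (for $\Delta_1$), or its value (for $\Delta_2$), can be computed in polynomial time. We call $\mathscr B$ *regular* if $d_{\mathscr B}$ is polynomially bounded and all its functions are polynomial-time solvable. For regular $\mathscr B$, the class $\mathtt{Hier}(\mathscr B,\mathtt k,\mathtt l,\mathtt m)$ of hierarchical programs with fixed bounds on clause number, clause length and head variable occurrences is polynomial-time learnable [6, Theorem 2].

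**Definition 2.** A *mask* is a binary word $u$. It has length $|u|$, with $\|u\|$ ones and $z(u)$ zeros. The position of its $k$th one is $\varphi_u(k)$. For a list $L$ of length $|u|$, the list $L[u]$ consists of the elements at the positions of the ones.

If $|v|=\|u\|$, then $u\circ v$ is obtained by replacing the $k$th one of $u$ by the $k$th letter of $v$, for each $k$. Thus $L[u\circ v]=L[u][v]$ and $\varphi_{u\circ v}=\varphi_u\circ\varphi_v$.

The masks $0^a1^b0^c$ are *segment masks*. For a set $K$ of masks, $\langle K\rangle$ is the closure of $K$ and the segment masks under $\circ$. The number of masks of length at most $n$ in $\langle K\rangle$ is $\gamma_K(n)$.

The *shape* of a map on an interval of integers is its sequence of consecutive differences. It determines the map up to translation.

We use two standard facts about Presburger arithmetic. Every formula is effectively equivalent to a Boolean combination of linear inequalities and congruences. Every definable subset of $\mathbb N^j$ is effectively a finite union of sets $b+\mathbb Ng_1+\dots+\mathbb Ng_r$ [4].

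## 3. Background knowledge

**Definition 3.** Let $f$ take lists $L_1,\dots,L_j$, and possibly numerals, as arguments. Let $\bar n$ be the vector of the lengths of the lists and the values of the numerals. We call $f$ a *selector* if its domain is a Presburger condition on $\bar n$ and there are masks $u_1(\bar n),\dots,u_j(\bar n)$ satisfying one of the following.

(a) $f\in\Delta_2$, $j=1$, and the value is $L_1[u_1(\bar n)]$.

(b) $f\in\Delta_1$, each position carries a one in exactly one of the masks, and the value is the list $L$ with $L[u_\nu(\bar n)]=L_\nu$ for all $\nu$.

The relations "the $i$th letter of $u_\nu(\bar n)$ is 1" must also be Presburger definable. The set of all these masks is $K_f$.

An argument that is a single element, as in `addlast` of [6], is treated as a list of length one.

**Definition 4.** A background knowledge is *selective* if it consists of `app` and finitely many further selectors, optionally together with list reversal `rev` and with polynomial-time solvable increasing or decreasing functions on numerals.

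This covers the background knowledge about `app`, `addlast`, `add`, `subtract` and `mod` used in [6].

**Definition 5.** A *linear family* is a set of masks
$$u(\tau)=x_0w_1^{a_1}x_1\cdots w_q^{a_q}x_q,\qquad (a_1,\dots,a_q)=\tau_1g_1+\dots+\tau_rg_r,\quad \tau\in\mathbb N^r .$$
The words $x_\nu$, the nonempty words $w_\nu$ (the *blocks*), and the nonzero vectors $g_1,\dots,g_r\in\mathbb N^q$ (the *generators*) are fixed. A generator *touches* block $\nu$ if its $\nu$th entry is positive. Every block must be touched by some generator.

**Lemma 1.** *From the formulas of a selector $f$ one can compute finitely many linear families whose union is $K_f$. Every $u\in K_f$ arises from some $\bar n$ with entries $O(|u|+1)$.*

**Proof.** Eliminate quantifiers from the formula for the $i$th letter. Suppose it has $q-1$ inequalities, and let $p$ be a common multiple of its moduli. For fixed $\bar n$, each inequality changes its truth value at most once as $i$ increases. So the mask has the form $w_1^{a_1}x_1\cdots w_q^{a_q}x_q$ with $|w_\nu|=p$ and $|x_\nu|<p$.

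There are finitely many choices of these words. For each choice, the pairs $(a,\bar n)$ for which this word is the mask at $\bar n$ form a Presburger set. Decompose it into linear sets. In each, absorb the base vector into the words $x_\nu$, discard the generators whose $a$-part is zero, and remove untouched blocks. The set of masks is unchanged. Every remaining generator lengthens the mask, which gives the bound on $\bar n$. □

**Lemma 2.** *Let $\mathscr B$ be selective and let $K$ be the union of its sets $K_f$. Let $K'$ be $K$, enlarged by all mirror images if `rev` is present.*

(a) *$d_{\mathscr B}(n)\le 2n+2n\,\gamma_{K'}(n)$.*

(b) *There is a constant $c$ with the following property. If $L$ has length $N$ and $t=[L,\mathtt s^{c(N+1)}(0)]$, then $L[v]\in D(t)$ for all $v\in\langle K\rangle$ of length $N$.*

**Proof.** (a) By induction on Definition 1, every term of $D(t)$ is a subterm of $t$, a numeral of size at most $|t|$, or a possibly reversed list $L[v]$, where $L$ is a subterm of $t$ and $v\in\langle K'\rangle$.

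(b) The function `app` supplies prefixes and suffixes, hence segments. The masks of increasing selectors are applied by rule (i). Those of decreasing selectors are applied by rule (ii); by Lemma 1, the numerals needed are subterms of $t$. □

We now define the type of a linear family. A block is *full* if it contains no zero. A generator is *free* if it touches only full blocks, and a block is *free* if a free generator touches it. Thus a free generator lengthens a mask without deleting any further element. Blocks $\nu<\nu'$ are *separated* if one of $x_\nu,w_{\nu+1},x_{\nu+1},\dots,x_{\nu'-1}$ contains a zero.

Let $w$ and $w'$ be the first and last blocks that contain a one. The *middle* of $u(\tau)$ is the factor that begins with the power of $w$ and ends with the power of $w'$. The family is *periodic* if all middles have a common period, or if no block contains a one.

**Definition 6.** The *type* of a linear family is given by the first of the following cases that applies.

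- **Type 3.** Two free blocks are separated.
- **Type 2.** The first block touched by some generator is full, lies to the left of a free block, and is separated from it; or the mirror image of this condition holds.
- **Type 1.** The family is not periodic.
- **Type 0.** Otherwise.

A family and its mirror image have the same type. The next lemma shows that the type is computable.

**Lemma 3.** *Suppose that some block contains a one. Put $\Omega=www\cdots$ and $J=|w|+1$.*

(a) *The family is periodic if and only if the middle of $u(J,\dots,J)$ is a prefix of $\Omega$.*

(b) *If it is not periodic and $j\ge J$, then the middle of $u(j,\dots,j)$ differs from $\Omega$ somewhere, and at least $j-J$ ones follow the first difference.*

**Proof.** We use the following observation: if a factor of $\Omega$ of length at least $|w|+p$ has period $p$, then $\Omega$ has period $p$.

Suppose the middle of $u(j,\dots,j)$ is a prefix of $\Omega$ for some $j\ge J$. Each block $w_\nu$ of the middle is repeated at least $J$ times, so $|w_\nu|$ is a period of $\Omega$. Changing the exponents shifts letters only by multiples of such periods. Hence every middle is a prefix of $\Omega$, and the family is periodic.

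Conversely, suppose all middles have period $p$. For large $j$ the middle of $u(j,\dots,j)$ begins with a long power of $w$. So $\Omega$ has period $p$, and this middle is a prefix of $\Omega$. By the previous paragraph, so are all middles. This proves (a) and the first part of (b).

Finally, a middle that agrees with $\Omega$ through the first $J$ copies of $w'$ agrees with it to the end, by the same observation. So at least $j-J$ copies of $w'$ follow the first difference. □

## 4. Compositions of masks

Throughout this section, $K$ is a finite union of linear families. Constants may depend on these families.

### 4.1. Upper bounds

**Lemma 4.** *There is a constant $C\ge1$ such that every member $u$ of each family satisfies the following.*

(a) *If the family has no free generator, then $|u|\le C(z(u)+1)$.*

(b) *If its type is at most 2, then $u=\alpha1^a\beta$ with $|\alpha\beta|\le C(z(u)+1)$.*

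(c) *If its type is at most 1 and it has a free generator, then $u=\alpha1^a\beta$, where every prefix $y$ of $\alpha$ and every suffix $y$ of $\beta$ satisfies $|y|\le C(z(y)+1)$.*

**Proof.** (a) Each use of a generator that is not free adds a zero and boundedly many letters.

(b) No two free blocks are separated, so the free generators insert ones into a single run. Remove these ones and argue as in (a).

(c) Call a block *central* if it is free, or is full and not separated from the free blocks. The factor extending from the first central block to the last consists of ones. Let $\alpha$ and $\beta$ be the parts before and after it.

Let $y$ be a prefix of $\alpha$. The words $x_\nu$ and the blocks that are not full contribute $O(z(y)+1)$ letters to $y$.

Suppose $y$ meets a full block $\nu$. Since the type is not 2, every generator touching $\nu$ first touches an earlier block that is not full. All copies of that earlier block lie in $y$. Thus each use of such a generator puts a zero into $y$, and $a_\nu=O(z(y))$. The argument for $\beta$ is symmetric. □

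The next proof follows the central part of a sublist back through its derivation. A derivation can be long, but few of its steps affect that part.

**Lemma 5.** *If all families have type at most $\theta$, then $\gamma_K(n)$ is $n^{O(1)}$ for $\theta=0$, is $n^{O(\log n)}$ for $\theta=1$, and is $n^{O(\sqrt n)}$ for $\theta=2$.*

**Proof.** Let $v=u_1\circ\dots\circ u_T$ have length at most $n$ and $m$ ones, where each $u_s$ is in $K$ or is a segment mask. We fix a threshold $h\ge1$ below. There are $n^{O(h)}$ masks with $m\le3h$, so assume $m>3h$.

Put $I_T=[h+1,m-h]$, and let $I_{s-1}$ be the smallest interval containing $\varphi_{u_s}(I_s)$. Then $I_s\subseteq[1,\|u_s\|]$, where we read $\|u_0\|$ as $|v|$. Let $\lambda_s$ and $\rho_s$ count the points of $[1,\|u_s\|]$ to the left and right of $I_s$, and let $\sigma_s=\max I_s-\min I_s$. None of these three numbers decreases as $s$ decreases. All lie between $h$ and $n$.

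Call step $s$ *active* if $\varphi_{u_s}$ is not a translation on $I_s$. Segment masks are never active. The shapes of the maps $\varphi_{u_s}|I_s$ at the active steps, in order, determine the shape of $\varphi_v$ on $I_T$. Together with $|v|$, $m$, and the positions of the first $h+1$ and last $h$ ones, they determine $v$.

Suppose that at most $A$ steps are active and that each has at most $R$ possible shapes, given $\sigma_s$. Since $\sigma_s$ is determined by $m$ and the later shapes,
$$\gamma_K(n)\le n^{O(h)}(R+1)^A. \tag{1}$$
As $K$ has polynomially many masks of length at most $n$, we can always take $R=n^{O(1)}$.

*Case $\theta=2$.* Take $h=\lceil C(\sqrt n+1)\rceil$. If $z(u_s)<\sqrt n$, then Lemma 4(b) places all ones indexed by $I_s$ in a single run, so step $s$ is not active. Since $\sum_s z(u_s)\le n$, we may take $A=\sqrt n$.

*Case $\theta=1$.* Take $h=\lceil2C\rceil$, and consider an active step $s$. If its family has no free generator, Lemma 4(a) gives $\|u_s\|\le(1-\frac1{2C})|u_s|$. There are $O(\log n)$ such steps.

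Otherwise write $u_s=\alpha1^a\beta$ as in Lemma 4(c). The first one indexed by $I_s$ lies in $\alpha$, or the last lies in $\beta$. In the first case, the prefix ending at that one has length $\lambda_{s-1}+1$ and has $\lambda_{s-1}-\lambda_s$ zeros. Hence
$$\lambda_{s-1}-\lambda_s\ \ge\ \lambda_s/C-1\ \ge\ \lambda_s/(2C).$$
In the second case the same holds for $\rho$. Each case occurs $O(\log n)$ times, so $A=O(\log n)$.

*Case $\theta=0$.* Let $p$ be a period of all middles of all families. Take a constant $h$ larger than $p$ and than $\|x_0\cdots x_q\|$ for every family. For $u_s\in K$, the ones indexed by $I_s$ then lie in the middle of $u_s$. The factor they span has period $p$, so $R\le2^p$.

If the step is active, this factor contains a zero. Among any $p$ consecutive differences in its shape, one is then at least 2. Therefore
$$\sigma_{s-1}\ge\sigma_s+\lfloor\sigma_s/p\rfloor\ge\Bigl(1+\frac1{2p}\Bigr)\sigma_s,$$
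and $A=O(\log n)$.

In each case (1) gives the stated bound. □

### 4.2. Lower bounds

A map $\psi$ has *period* $Q$ on an interval if $\psi(k+Q)-\psi(k)$ is the same for all $k$ such that $k$ and $k+Q$ lie in the interval.

**Definition 7.** A *break of period $\pi$* is a triple $(u,e,\ell)$ with $u\in K$ and $\pi<\ell<e\le\|u\|$, such that $\varphi_u$ has period $\pi$ on $[e-\ell,e-1]$ but not on $[e-\ell,e]$. A mask $v$ *fits* this break at $i\le\|v\|$ if
$$\varphi_v(i)\le\ell+1\quad\text{and}\quad |v|-\varphi_v(i)\le\|u\|-e .$$
In that case, *inserting the break at $i$* gives the mask $v'=u\circ(0^bv0^{b'})$, where $b=e-\varphi_v(i)$ and $b'=\|u\|-b-|v|$.

If $v\in\langle K\rangle$, then $v'\in\langle K\rangle$. Moreover, $|v'|=|u|$ and
$$\varphi_{v'}(k)=\varphi_u\bigl(\varphi_v(k)-\varphi_v(i)+e\bigr).$$

**Lemma 6.** *Fix breaks $(u_s,e_s,\ell_s)$ of period $\pi$, for $s=1,\dots,T$. Given $m\ge i_1>\dots>i_T\ge\pi^T+2$, put $v_0=1^m$ and obtain $v_s$ from $v_{s-1}$ by inserting the $s$th break at $i_s$, assuming that it fits. Then the shape of $\varphi_{v_T}$ determines $i_1,\dots,i_T$.*

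**Proof.** We show that $\varphi_{v_s}$ has period $\pi^s$ on $[1,i_s-1]$ but not on $[1,i_s]$.

By induction, $\psi=\varphi_{v_{s-1}}$ has period $\pi^{s-1}$ on $[1,i_s]$. So $\psi(k+\pi^s)-\psi(k)$ is a constant multiple of $\pi$ there. Let $\Phi$ be the map of period $\pi$ on $\mathbb Z$ that agrees with $\varphi_{u_s}$ on $[e_s-\ell_s,e_s-1]$. Then
$$k\mapsto\Phi\bigl(\psi(k)-\psi(i_s)+e_s\bigr)$$
has period $\pi^s$ on $[1,i_s]$. This map agrees with $\varphi_{v_s}$ before $i_s$, because $v_{s-1}$ fits. It differs at $i_s$, because $\Phi(e_s)\ne\varphi_{u_s}(e_s)$. Since $i_s\ge\pi^s+2$, the claim follows.

Thus the shape of $\varphi_{v_s}$ determines $i_s$. Since $\varphi_{v_s}(i_s)=\varphi_{u_s}(e_s)$, it determines $\varphi_{v_s}$ itself. Since $\varphi_{u_s}$ is injective, it also determines the shape of $\varphi_{v_{s-1}}$. Now descend from $s=T$. □

**Lemma 7.** *If some family has type 1, then for large $m$ the set $\langle K\rangle$ contains $m^{\Omega(\log m)}$ masks of a common length at most $m^2$.*

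**Proof.** Let $u=u(j,\dots,j)$ with $j>J$, and consider the first position at which its middle differs from $\Omega$. Let $e$ be the index of the first one of $u$ at or after this position. Let $\ell$ count the ones of the middle before this position. By Lemma 3, $(u,e,\ell)$ is a break of period $\pi=\|w\|$, with
$$\ell\ge j,\qquad \|u\|-e\ge j-J-1,\qquad |u|=O(j).$$

At stage $s$ of Lemma 6, use $j=|v_{s-1}|+J+1$. This does not depend on the indices chosen, and $v_{s-1}$ fits at every index. Also $|v_s|\le C'|v_{s-1}|$ for a constant $C'$.

Take $T=\lfloor\varepsilon\log m\rfloor$, with $\varepsilon>0$ small enough that $C'^{\,T}\le m$ and $\pi^T+2\le m/2$. Choose $T$ disjoint intervals of $\lfloor m/(2T)\rfloor$ integers in $(m/2,m]$, and let $i_s$ range over the $s$th from the right. Lemma 6 gives $\lfloor m/(2T)\rfloor^T$ distinct masks. □

**Lemma 8.** *If some family has type 2, then for large $m$ the set $\langle K\rangle$ contains $2^{\Omega(m)}$ masks of a common length $O(m^2)$.*

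**Proof.** By symmetry, assume that the first block touched by a generator $g$ is full, and that it lies to the left of and is separated from a block touched by a free generator $g'$. Since the type is not 3, all ones added by $g'$ lie in one run.

Give every generator coefficient 1, and then add $m$ to the coefficient of $g$ and $a\ge1$ to that of $g'$. The resulting mask has the form
$$u=x\,1^{Am}\,y\,1^{Ba}\,y'.$$
Here $x$ and $A,B\ge1$ are fixed. The words $y,y'$ are independent of $a$ and have length $O(m)$, and $y$ contains a zero.

Let $e$ be the index of the first one after the first zero of $y$, and let $\ell=e-1-\|x\|$. Then $(u,e,\ell)$ is a break of period 1, with $m\le\ell<e=O(m)$. The numbers $e$ and $\ell$ do not depend on $a$.

Put $c=|x|+2$ and $T=\lfloor m/(2c)\rfloor$, and choose each $i_s\in\{m-cs,\ m-cs+1\}$. At stage $s$, take the least $a\ge1$ with $\|u\|-e\ge|v_{s-1}|$. The second fitting condition then holds, and $|v_s|\le|v_{s-1}|+O(m)$.

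The first fitting condition holds for $v_0$, since $i_1\le m\le\ell$. Inductively, for $k<i_s$,
$$\varphi_{v_s}(k)=\varphi_u\bigl(e-(i_s-k)\bigr)=\ell+1+|x|-(i_s-k).$$
As $i_s-i_{s+1}>|x|$, the condition also holds at the next stage. Lemma 6 gives $2^T$ distinct masks of length $O(m^2)$. □

**Lemma 9.** *If some family has type 3, then for every $T$ there is a list $L$ of size $O(T)$ with at least $2^T$ distinct sublists $L[v]$, $v\in\langle K\rangle$.*

**Proof.** Give every generator coefficient 1, and add $j$ to the coefficient of every free generator. The mask has the form
$$u_j=x\,1^{Aj}\,y\,1^{Bj}\,y_j .$$
Here $x$, $y$ and $A,B\ge1$ are fixed, and $y$ contains a zero. The length $|y_j|$ is nondecreasing in $j$, and the number $Z$ of zeros in $u_j$ is constant. Put
$$\kappa=|y|+1,\qquad E=|x|+Z+3\kappa,\qquad j_s=E(2T-s).$$
For three distinct fixed terms $\mathtt a,\mathtt b,\mathtt c$, let $L$ be the list $\mathtt c^N(\mathtt a^\kappa\mathtt b^\kappa)^T\mathtt c^N$, where $N=|u_{j_1}|=O(T)$.

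At step $s=1,\dots,T$, choose one of the two runs in the $s$th group $\mathtt a^\kappa\mathtt b^\kappa$. Take the segment of the current list on which $u_{j_s}$ places $y$ over the first $|y|$ elements of that run, and apply $u_{j_s}$.

The required segment exists at the first step, by the choice of $N$. After step $s$, at least $Aj_s$ elements precede the chosen run. At least $|y|+Bj_s+|y_{j_s}|-Z$ elements remain from its start onwards. The next chosen run starts at most $3\kappa$ places further right, and $j_{s+1}=j_s-E$. So the next segment exists too.

Since $j_s\ge2\kappa T$, the factor $1^{Aj_s}y1^{Bj_s}$ covers all $T$ groups. Step $s$ therefore shortens the chosen run without emptying it, and leaves every other run of $\mathtt a$ or $\mathtt b$ unchanged. The final list reveals all $T$ choices. □

## 5. Growth of dependent sets and incremental learning

We can now prove the main result.

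**Theorem 1.** *Let $\mathscr B$ be selective. Write the mask sets of its selectors as finite unions of linear families, and let $\theta$ be the largest type that occurs.*

- *If $\theta=0$, then $d_{\mathscr B}(n)=n^{\Theta(1)}$.*
- *If $\theta=1$, then $d_{\mathscr B}(n)=n^{\Theta(\log n)}$.*
- *If $\theta=2$, then $2^{\Omega(\sqrt{n/\log n})}\le d_{\mathscr B}(n)\le2^{O(\sqrt n\log n)}$.*
- *If $\theta=3$, then $d_{\mathscr B}(n)=2^{\Theta(n)}$.*

**Proof.** The upper bounds follow from Lemmas 2(a) and 5, together with $\gamma_{K'}(n)<2^{n+1}$ when $\theta=3$.

For the lower bounds, the subterms of a numeral give $d_{\mathscr B}(n)\ge n$. For $\theta=3$, use Lemmas 9 and 2(b). For $\theta=1,2$, use a list of $N$ distinct elements. Such a list can have size $O(N\log N)$, and distinct masks select distinct sublists from it. Lemmas 7, 8 and 2(b) then give the bounds, on taking $m=\lfloor n^{1/3}\rfloor$ and $m=\Theta(\sqrt{n/\log n})$, respectively. □

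The four ranges are disjoint, so $\theta$ does not depend on the decomposition into families. We define the *type of a selector* $f$ to be the value of $\theta$ for $\{\mathtt{app},f\}$.

**Theorem 2.**

(a) *The type of a selector is computable from its defining formulas.*

(b) *A selective background knowledge is regular if and only if each of its selectors has type 0.*

(c) *A union of finitely many selective background knowledges has the largest of their growth rates, among the four in Theorem 1. In particular, a union of regular ones is regular.*

**Proof.** Part (a) follows from Lemmas 1 and 3(a).

Every selector is polynomial-time solvable. For a decreasing selector, evaluate its quantifier-free formulas. For an increasing selector, also try the polynomially many vectors $\bar n$ whose entries are at most the size of the given value. Reversal is clearly polynomial-time solvable. Parts (b) and (c) now follow from Theorem 1. □

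Thus a learner that starts from `app` can test each new selector once, without reference to the others. If it admits those of type 0, then [6, Theorem 2] applies at every later stage. Admitting any other selector destroys regularity.

**Example 1.** All four types occur. The table lists a family of largest type for each function.

| Function | Masks | Type |
|---|---|---|
| append; take the first $a$ elements | $1^a0^b$ | 0 |
| first half | $1^a0^a$ | 0 |
| every second element | $(10)^a$ | 0 |
| `mix` | $(10)^a1^b$ | 1 |
| drop $a$, keep $a$, drop one, keep the rest | $0^a1^a01^b$ | 1 |
| keep $a$, drop $a$, keep the rest | $1^a0^a1^b$ | 2 |
| delete the middle element | $1^a01^a$ | 3 |
| insert or delete at an index | $1^a01^b$ | 3 |

The fifth and sixth rows show why Definition 6 refers to the *first* block touched. Both functions discard about $a$ elements in order to act at depth $a$. The fifth discards them from the front, and this makes it impossible for more than logarithmically many steps to remain visible.

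**Remark 1.** If every generator touches just one block, type 2 cannot occur, because a generator touching a full block is then free. Every regular language with polynomially many words of each length is a finite union of such families [9]. Hence a selector whose masks are recognized by a finite automaton has type 0, 1 or 3.

For interleaving we can also determine the constant in the exponent.

**Theorem 3.** *For $\mathscr B=\{\mathtt{app},\mathtt{mix}\}$, we have $d_{\mathscr B}(n)=n^{(1+o(1))\log_2n}$.*

**Proof.** The masks of `mix` are $(10)^a0^b$, $(01)^a0^b$, $(10)^a1^b$ and $(01)^a1^b$. Each has a shape of the form $2,\dots,2,1,\dots,1$.

Use (1) with $h=1$. We have $R\le n$. At an active step, the first difference on $I_s$ is 2, and so are all earlier differences. Thus $\lambda_{s-1}\ge2\lambda_s$, and $A\le\log_2n$. With Lemma 2(a), this gives the upper bound.

For the lower bound, number positions from zero. The mask $(10)^b1^a$ then acts as $G_b(k)=k+\min(k,b)$. For large $M$, put $T=\lfloor\log_2M\rfloor-3$ and choose integers $b_1,\dots,b_T\in(3M/4,M]$. On $[0,M+1]$ define
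$$\psi_s=G_{b_s}\circ\dots\circ G_{b_1}.$$
After padding with zeros, $\psi_T$ is the position map of a mask in $\langle K\rangle$ of length $(T+1)M+2$.

Let $k_s=\lfloor b_s/2^{s-1}\rfloor+1$. These numbers strictly decrease, since
$$k_{s+1}\le M/2^s+1\le 3M/2^{s+1}<k_s .$$
By induction, $\psi_s(k)=2^sk$ for $k<k_s$, whereas
$$\psi_s(k_s)=2^{s-1}k_s+b_s<2^sk_s .$$
So $\psi_s$ determines $k_s$, then $b_s$, and then $\psi_{s-1}$. We obtain at least $(M/4)^T$ distinct masks. Applying them to a list of distinct elements, of size $O(M\log^2M)$, proves the lower bound. □

## 6. Comparison with related works

The learning algorithm and the notions of dependent set and regularity are due to Krishna Rao [6]. His Lemma 3 decides whether a program is hierarchical, but takes regularity as given. Theorem 2 decides this remaining hypothesis for selective background knowledge, and shows that it can be checked one function at a time. The examples in [6] exhibit only polynomial and exponential behaviour. Theorem 1 finds two intermediate rates and excludes all others in this class.

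Cohen [2] draws a boundary of learnability by restricting the clauses of function-free recursive programs. Our classification concerns the functions that the clauses may call.

In language theory, increasing selectors are shuffles on trajectories [7], and their inverses are deletions on trajectories [5]. Domaratzki [3] studies transitivity and related properties of the resulting embedding relations. Theorem 1 measures the size of their transitive closures, in the presence of segment deletion.

Composition of masks is also the composition used to build Toeplitz words. Cassaigne, Frid and Petrov [1] study the growth of certain languages built in that way. Finally, a regular language has either polynomial or exponential growth [9]. Theorem 3 shows that this gap disappears when the language is closed under composition of masks.

### 6.1. Limits of modularity

Closure under union depends both on the preservation of order and on the presence of append.

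**Example 2.** Let $\mathtt{flip}([X|Xs])=[X|\mathtt{rev}(Xs)]$. Consider the empty list and the lists $[x|L]$, where $x$ is a subterm of $t$ and $L$ is a possibly reversed segment of a list in $t$. This collection has $O(|t|^3)$ members and is closed under prefixes, suffixes and `flip`. Hence $\{\mathtt{app},\mathtt{flip}\}$ is regular, as is $\{\mathtt{app},\mathtt{rev}\}$.

In their union, `flip` followed by `rev` moves the first element to the end. Moving or discarding each element in turn produces every subsequence. The union therefore has exponential dependent sets.

**Example 3.** Let $f$ be the decreasing selector with masks $(1010)^a1001(1010)^b$, where $b$ is a numeral argument. It has type 1, so $\{\mathtt{app},f\}$ is not regular.

However, $\{f\}$ alone is regular. Number positions from the right, so that taking tails does not change them. The function $f$ takes its $k$th element from position $2k$, except at one odd value of $k$. Trace a derived list backwards. After one application of $f$, all positions but at most one are even, and these are simply doubled at every further application. A sublist derived from a given list is therefore determined by its length, the number of applications of $f$, and the index and source of one exceptional element. There are polynomially many possibilities.

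## 7. Concluding remarks

For order-preserving list functions defined by linear arithmetic, dependent sets over append have exactly four growth rates. The rate can be computed for each function separately, so the hypothesis of the incremental framework can be checked mechanically as learning proceeds.

We have classified dependent sets and regularity, and we make no claim here that learning is impossible for the higher types. The bounds for type 2 leave a polylogarithmic gap in the exponent. Functions that reorder elements, or that inspect them as merge does, lie outside the classification. Example 2 shows that any extension to reordering functions must examine their interaction as well as the functions themselves.
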